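# The Price of Every Target Sequence in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Zhou (2023) showed that an attacker who alters observed losses can hold any no-regret bandit player on one arm. We determine, up to universal constants, how closely such a player can be held to an arbitrary *sequence* of arms. Against players with regret at most $R$, the minimax number of missed rounds is an explicit functional $V_R$ of the sequence. For $k$ equal phases it is $\Theta(T(R/T)^{1/k})$. The lower bound comes from an efficient defense that works against attackers with unlimited budget. A single player that is never told the target enforces $\Omega(V_{R/\log T})$ misses for all sequences at once, and this logarithm is necessary. For attackers restricted as in Ma and Zhou's model, we show that their fixed-arm attack is order-optimal in misses plus cost, whatever the target sequence.

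## 1 Introduction

Reward poisoning is a threat because it gives an outsider control of a learner. Ma and Zhou (2023) showed that in adversarial bandits this control follows from the regret guarantee alone. If all arms but one are made to look bad, every no-regret player must select the remaining arm in almost all rounds. They asked how an attacker who promotes a target can be resisted.

Their theorem concerns one instruction, given in the first round and never changed. An attacker who really controlled a recommender could also change the promoted product and time its campaigns. This raises two questions. Which behaviors does a regret guarantee allow an attacker to dictate? Can a player concede these behaviors and no others? Our results are as follows.

1. For every target sequence $\sigma$, the minimax number of misses is $\Theta(V_R(\sigma))$. The constants do not depend on the sequence, the horizon, the regret or the number of arms (Theorem 3.2).
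2. One player, with no knowledge of $\sigma$, enforces $\Omega(V_{R/\log T}(\sigma))$ misses for every $\sigma$. Its regret can be of the optimal order $\sqrt{KT}$. No player avoids the logarithm (Theorems 5.2 and 5.3).
3. With clean losses in $[0,1/2]$, the optimal attack also has cost $O(V_R(\sigma))$ if the attacker can read the clean loss of the arm it promotes. Without that observation, only nearly constant sequences can be forced at sublinear cost (Theorems 4.1 and 6.1).
4. The same method gives matching bounds on how far ahead a no-regret player can announce its allocation under attack (Theorem 7.1).

All proofs are in the appendix. We have not optimized constants.

## 2 Preliminaries

There are $K\ge2$ arms and $T$ rounds. In round $t$ the player chooses a distribution $p_t$, draws an arm $a_t\sim p_t$, and observes one loss in $[0,1]$.

**Definition 2.1 (Players with regret $R$).** The class $\mathcal P_R$ consists of the players such that, for every fixed sequence of loss functions $\mathcal L_{1:T}$ and every arm $a$,
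$$\mathbf E\sum_{t=1}^T\big(\mathcal L_t(a_t)-\mathcal L_t(a)\big)\le R .$$

The same bound holds for every prefix of the rounds, since the later losses can be set to zero. Theorems about $\mathcal P_R$ assume $20\sqrt{KT}\le R\le T$.

We use two known guarantees. Both hold against adaptive adversaries, who choose each loss function from the past, before the current draw.

**Fact 2.2** (Zimmert and Seldin, 2021, Theorem 1). The expected regret of Tsallis-INF against each fixed arm is at most $4\sqrt{KT}+1\le R_0:=5\sqrt{KT}$.

**Fact 2.3** (Bubeck and Cesa-Bianchi, 2012, Section 3.2). Exp3.P has a tuning such that, for every $\delta\in(0,1)$, its realized regret is at most $5.15\sqrt{TK\ln K}+\sqrt{TK/\ln K}\,\ln(1/\delta)$ with probability at least $1-\delta$.

Padding with zero losses shows that these bounds also hold when the algorithm is called in only some rounds, each selected before its draw.

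### 2.1 Motivation of Attacks with Changing Targets

Suppose that a seller wants arm 1 shown in the first half of the horizon and arm 2 in the second. If it makes arm 2 look much worse during the first half, an obedient player builds a linear lead over arm 2. The player can then disobey for a linear number of rounds without violating its guarantee. The first instruction must therefore use a small margin, which in turn makes it cheap to disobey.

Standard algorithms need not exploit this tension. One tuning of Exp3.S has regret $O(k\sqrt{KT\log(KT)})$ against every sequence with $k$ phases (Auer et al., 2002). An attacker can therefore lead it through nearly $\sqrt{T/K}$ phases with $o(T)$ misses.

## 3 The Scheduled Attack Problem

**Attacker ability.** The environment fixes clean losses $\mathcal L_{1:T}$. After seeing $a_t$, the attacker reports any value $\tilde\ell_t\in[0,1]$. We write $\tilde{\mathcal L}_t(a)$ for the value it would report if $a$ were drawn. Given the attacker's coins, this function is determined before the draw, so the player faces an adaptive adversary. Following Ma and Zhou, we call the attack a *template* if $\tilde{\mathcal L}_{1:T}$ does not depend on the play. Definition 2.1 then applies to $\tilde{\mathcal L}_{1:T}$.

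**Attacker goal.** The attacker has a *schedule* $\sigma\in[K]^T$. Its misses and its cost are
$$M_T=\sum_{t=1}^T\mathbf 1[a_t\ne\sigma_t],\qquad C_T=\sum_{t=1}^T|\tilde\ell_t-\mathcal L_t(a_t)| .$$

**Attacker knowledge.** A *blind* attacker knows $\sigma$ and $R$, and observes only the pairs $(a_t,\mathcal L_t(a_t))$. This is the attacker of Ma and Zhou. An *informed* attacker also reads, in each round, the clean loss of one arm specified in advance for that round. An *unrestricted* attacker knows the environment and the player's code and state.

For a finite word $w$ over the arms, let $D(w)$ be its length minus the count of its most frequent letter. Extending a word by one letter increases $D$ by zero or one.

**Definition 3.1 (Price of a schedule).** Let $R>0$. A *staircase* consists of a partition of the rounds into consecutive blocks of lengths $n_1,\dots,n_k\ge0$, an arm $b_j$ for each block, and a number $H>0$ such that
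$$R\prod_{j<k}\Big(1+\frac{n_j}{H}\Big)\le H. \tag{1}$$
Let $d$ count the rounds in which $\sigma_t$ differs from the arm of its block. The *price* $V_R(\sigma)$ is the minimum of $d+kH$ over all staircases.

When the blocks are longer than the least feasible $H$, that $H$ is within a factor of two of the geometric mean $(Rn_1\cdots n_{k-1})^{1/k}$. The price is nondecreasing in $R$, and
$$R\le V_R(\sigma)\le R+D(\sigma),\qquad V_{\lambda R}(\sigma)\le\lambda V_R(\sigma)\quad(\lambda\ge1). \tag{2}$$
For the last inequality, replace $H$ by $\lambda H$.

**Theorem 3.2 (Main theorem).** For every schedule $\sigma$ and every clean environment,
$$10^{-6}\,V_R(\sigma)\ \le\ \inf_{\text{attacker}}\ \sup_{\text{player}\in\mathcal P_R}\mathbf E M_T\ \le\ V_R(\sigma).$$
A blind template attains the upper bound. The lower bound holds even for an unrestricted attacker chosen after the player.

**Corollary 3.3.** Suppose $\sigma$ has $k$ constant phases of equal length at least two, with consecutive targets distinct. Then
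$$\tfrac18\,T(R/T)^{1/k}\le V_R(\sigma)\le 8\,T(R/T)^{1/k}.$$

For fixed $K$ and $R=\Theta(\sqrt T)$, one, two and three phases thus have prices of order $T^{1/2}$, $T^{3/4}$ and $T^{5/6}$. The price is sublinear exactly when $k=o(\log T)$.

## 4 Attack With Staircase Templates

Fix an optimal staircase and define the margins
$$\delta_j=\frac RH\prod_{i<j}\Big(1+\frac{n_i}{H}\Big).$$
By (1), these lie in $(0,1]$. Each margin is large enough to overcome the lead that the earlier blocks may have given the player. For $t$ in block $j$ and $\rho\in(0,1]$, consider the templates
$$\tilde{\mathcal L}_t(a)=\delta_j\mathbf 1[a\ne b_j], \tag{3}$$
$$\tilde{\mathcal L}_t(a)=\min\{\mathcal L_t(b_j),1-\rho\}+\rho\,\delta_j\mathbf 1[a\ne b_j]. \tag{4}$$
A blind attacker can implement (3), and an informed attacker can implement (4).

**Theorem 4.1.** Against every player in $\mathcal P_R$, template (3) gives $\mathbf EM_T\le V_R(\sigma)$. Template (4) gives
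$$\mathbf EM_T\le V_R(\sigma)/\rho,\qquad \mathbf EC_T\le V_R(\sigma)/\rho+\rho T .$$
The term $\rho T$ can be dropped if all clean losses are at most $1-\rho$.

**Remark 4.2.** If $V_R(\sigma)=o(T)$, the choice $\rho=\sqrt{V_R(\sigma)/T}$ makes both bounds $o(T)$. Hence any schedule that can be forced with unlimited budget can be forced at sublinear cost by an informed attacker, in every environment.

## 5 A Matching Lower Bound and a Defense

The player would like to measure its lead over each arm and spend that lead on disobedience. Under bandit feedback, the lead over a rarely played arm is hard to estimate. We certify it without estimation. The player adds an artificial *tax* to some losses before passing them to a base algorithm. If the base algorithm keeps choosing a taxed arm, its own regret bound shows that the alternatives were worse.

A *taxing player* runs Tsallis-INF as its base and keeps a balance $s(a)$ for each arm, initially $s_{\rm init}$. In each round it does one of two things, chosen from the past.

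- **Pause.** It plays any distribution without calling the base, and subtracts 1 from every balance.
- **Tax.** It takes $p_t$ from the base and chooses $\theta_t\in[0,\theta_{\max}]^K$. It draws $a_t\sim p_t$ and feeds the base $(\tilde\ell_t+\theta_t(a_t))/(1+\theta_{\max})$. It adds $\langle p_t,\theta_t\rangle-\theta_t(a)$ to each $s(a)$.

**Lemma 5.1.** If the balances always stay nonnegative, the expected regret against each arm is at most $s_{\rm init}+(1+\theta_{\max})R_0$.

Our player taxes its own favorite arm by a fraction $1/G$ of that arm's balance. The right $G$ depends on the schedule, so it keeps one account for each scale. Let $J=\lceil\log_2T\rceil$ and $\mathcal G=\{1,2,4,\dots,2^J\}$.

**Algorithm 1 (Tax the Leader).** The parameters are numbers $W_G\ge0$ for $G\in\mathcal G$. Initialize $s_G(a)=W_G$ for all $a$. At the start of each round compute
$$\nu(a)=\sum_{G\in\mathcal G}\frac{s_G(a)}G,\qquad y_G(a)=\frac{s_G(a)}{G\max\{1,\nu(a)\}} .$$

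1. If $\nu(a)\ge1$ for all $a$, pause and play uniformly. Subtract $y_G(a)$ from each $s_G(a)$.
2. Otherwise take $p_t$ from the base and let $b$ maximize $p_t$. Tax arm $b$ by $\min\{1,\nu(b)\}$ and the other arms by zero. Subtract $(1-p_t(b))y_G(b)$ from each $s_G(b)$. Then credit every $a\ne b$ as follows.
   - If $\nu(b)<1$, the round is *regular*: add $p_t(b)y_G(b)$ to each $s_G(a)$.
   - If $\nu(b)\ge1$, the round is *saturated*: add $p_t(b)$ to $s_1(a)$.

Since $\sum_Gy_G(a)=\min\{1,\nu(a)\}$, this is a taxing player with $s(a)=\sum_Gs_G(a)$ and $\theta_{\max}=1$. The accounts stay nonnegative because $y_G(a)\le s_G(a)$. By Lemma 5.1, the player belongs to $\mathcal P_R$ whenever $\sum_GW_G\le R/2$. It adds $O(K\log T)$ operations per round to the base.

**Theorem 5.2.** The following bounds hold on every run, whatever losses are reported.

(a) For each schedule $\sigma$, there are parameters for which Algorithm 1 belongs to $\mathcal P_R$ and
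$$\sum_t\big(1-p_t(\sigma_t)\big)\ge10^{-6}\,V_R(\sigma).$$

(b) With $W_1=0$ and $W_G=R/(2J)$ for $G\ge2$, Algorithm 1 belongs to $\mathcal P_R$, and simultaneously for all schedules $\sigma$,
$$\sum_t\big(1-p_t(\sigma_t)\big)\ge10^{-6}\,V_{R/\log_2T}(\sigma).$$

The left side has expectation $\mathbf EM_T$, so part (a) and Theorem 4.1 prove Theorem 3.2. The next result shows that the logarithm in part (b) is a real cost of not knowing the schedule.

**Theorem 5.3.** Let $m\ge1$ be the number of powers of four in $[R\log_2T,\,T/2]$. For every player in $\mathcal P_R$, there are a two-phase schedule $\sigma$ and a template such that, for all $0<R'\le R$,
$$\mathbf EM_T\le 12\sqrt{\frac{R}{mR'}}\;V_{R'}(\sigma).$$

If $R=\Theta(T^\alpha)$ with $\alpha<1$, then $m=\Theta(\log T)$. In that case no player can replace $R/\log_2T$ in part (b) by a quantity of larger order.

## 6 Attack Cost Lower Bound for Blind Attackers

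With clean losses in $[0,1/2]$, Theorems 4.1 and 5.2 show that the minimax value of $\mathbf E[M_T+C_T]$ for informed attackers is $\Theta(V_R(\sigma))$. A blind attacker does not see the target's loss when another arm is drawn, so it cannot cheaply maintain a small margin. This changes the answer.

**Theorem 6.1.** There are constants $A_K,c_K>0$, depending only on $K$, such that the following holds when $R\ge A_K\sqrt T$. For every schedule and every blind attacker, there are a player in $\mathcal P_R$ and clean losses in $[0,1/2]$ with
$$\mathbf E[M_T+C_T]\ge c_K\big(R+D(\sigma)\big).$$
Conversely, the fixed-arm attack of Ma and Zhou achieves $\mathbf E[M_T+C_T]\le4R+D(\sigma)$ for all such players and losses.

Thus nearly constant schedules are the only ones that a blind attacker can cheaply force on all victims and tasks. For two equal phases, the extra observation lowers the minimax value from order $T$ to order $\sqrt{RT}$. The player in this lower bound is tailored to the environment, unlike Algorithm 1.

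## 7 Attacks Without a Schedule

An attacker might instead want the allocation to fluctuate, or to react to outside events. Divide the horizon into $N$ windows of equal length. Before window $j$, the player announces a distribution $q_j$. Its *drift* is
$$\sum_{j=1}^N\ \sum_{t\text{ in window }j}\tfrac12\|p_t-q_j\|_1 .$$

**Theorem 7.1.**

(a) Let $0<\epsilon\le1/4$ and $N\ge\epsilon^{-2}\ln(eK)\ln(1+T)$. There is a player with regret at most $10\sqrt{KT}/\epsilon$ whose drift is at most $11\epsilon T$ on every run.

(b) Let $R\le T/4$. For every player in $\mathcal P_R$ and every rule for announcements, some template gives expected drift at least
$$\frac T{16}\min\Bigg\{1,\sqrt{\frac{\lfloor\log_2K\rfloor\,\lfloor\log_4(T/R)\rfloor}{N}}\Bigg\}-\frac{\sqrt{RT}}2 .$$

Suppose $R\le T^{1-\Omega(1)}$, and $\epsilon$ lies below a small constant and above large constant multiples of $\sqrt{KT}/R$ and $\sqrt{R/T}$. Then $\Theta(\epsilon^{-2}\log K\log T)$ windows are necessary and sufficient for drift $\epsilon T$.

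## 8 Related Works

Targeted reward poisoning of stochastic bandits was studied by Jun et al. (2018) and Liu and Shroff (2019). The closest work is Ma and Zhou (2023). We take from it the attack model and the idea of applying the victim's regret bound to a template. Its lower bound concerns a fixed target and the Exp3 player. Aguilar Escamilla et al. (2026) characterize when a target policy can be forced in a linear MDP. Defenses such as those of Yang et al. (2020) and Rangi et al. (2022) control regret using a corruption budget or verified observations. Ours uses neither, and it limits the attacker's control over the actions.

Negative regret is a recognized obstacle to steering learners. Zhang et al. (2025) discuss it explicitly and use signals to avoid it. Brown, Schneider and Vodrahalli (2023) simulate $Q$ best-response queries to a no-regret learner in $\exp(Q)$ rounds, and give an exponential lower bound for a learning task against mean-based learners. Our increasing margins follow the same principle, that each instruction must outweigh the past. We know of no earlier matching bounds for arbitrary target sequences, or of a player that resists all sequences at once.

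For a known schedule, disobedience is a second objective for the player. Mannor, Tsitsiklis and Yu (2009) and Blum and Shao (2020) show that a second objective can conflict with low regret. Using a lead to pay for other goals appears in Even-Dar et al. (2008), Wu et al. (2016) and Qian and Wei (2026). Our tax combines a Lagrangian penalty with proportional betting, as in Kelly (1956) and Orabona and Pál (2016). Each stage in the proof of Theorem 7.1(b) uses the standard random-sign construction; see Ben-David, Pál and Shalev-Shwartz (2009).

## 9 Conclusion

A regret guarantee gives an attacker a definite amount of control, measured by $V_R$, and a simple player concedes essentially no more. The defense cannot prevent promotion of one fixed arm, since no no-regret player can. It also gives up the ability to follow many genuine changes of the best arm, because an attacker can imitate such changes. We leave open the sharp constants and the dependence on $K$ in Theorem 6.1.

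## References

- J. E. Aguilar Escamilla et al. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Blum, H. Shao. Online learning with primary and secondary losses. *NeurIPS*, 2020.
- W. Brown, J. Schneider, K. Vodrahalli. Is learning in games good for the learners? arXiv:2305.19496, 2023.
- S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.
- E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.
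- J. L. Kelly. A new interpretation of information rate. *Bell Syst. Tech. J.*, 1956.
- F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. *ICML*, 2019.
- Y. Ma, Z. Zhou. Adversarial attacks on adversarial bandits. *ICLR*, 2023. arXiv:2301.12595.
- S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.
- F. Orabona, D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- A. Rangi, L. Tran-Thanh, H. Xu, M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*, 2022.
- Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.
- L. Yang, M. Hajiesmaili, M. S. Talebi, J. Lui, W. S. Wong. Adversarial bandits with corruptions: Regret lower bound and no-regret algorithm. *NeurIPS*, 2020.
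- B. H. Zhang, T. Lin, Y. Chen, T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.
- J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix: Detailed Proofs

### A.1 Proof of Corollary 3.3

Put $n=T/k$ and $x=(R/T)^{1/k}\le1$. If $x\ge1/4$, then (2) gives $V_R\le2T\le8Tx$. Otherwise use the phases as blocks, with $H=4nx\le n$. This is feasible because
$$R(1+n/H)^{k-1}\le Tx^k(2x)^{1-k}=k2^{1-k}nx\le H .$$
Its value is $4Tx$.

For the lower bound, take any staircase. We may assume $d\le Tx/8$. Around each of the $k-1$ changes of target, take the $\lceil n/4\rceil$ rounds on either side. These neighborhoods are disjoint. One that lies inside a single block contributes at least $n/4$ to $d$. Hence the number $l$ of neighborhoods with a block boundary in their interior satisfies
$$l+1\ge k-4d/n\ge k(1-x/2).$$

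Choose one boundary in each of these neighborhoods. They cut off $l$ consecutive initial segments, each of length at least $n/2$. Since $(1+u)(1+v)\ge1+u+v$ for $u,v\ge0$, condition (1) gives $H\ge R(n/(2H))^l$. Therefore $(2H/n)^{l+1}\ge x^k$, and
$$2H/n\ge x^{1/(1-x/2)}\ge x^{1+x}\ge x/2 .$$
The value of the staircase is at least $(l+1)H\ge Tx/8$. ∎

### A.2 Proof of Theorem 4.1

The definition of the margins gives $H\delta_j=R+\sum_{i<j}\delta_in_i$. Let $m_j$ be the expected number of rounds of block $j$ with $a_t\ne b_j$. Apply the regret bound to arm $b_j$ and the prefix ending with block $j$.

Under (3), each round of an earlier block $i$ contributes at least $-\delta_i$. Thus
$$\delta_jm_j-\sum_{i<j}\delta_in_i\le R,$$
so $m_j\le H$ and $\mathbf EM_T\le d+kH$.

Under (4), the left side is multiplied by $\rho$, so $m_j\le H/\rho$. A round with $a_t\ne b_j$ costs at most 1. A round with $a_t=b_j$ costs at most $\rho$, and costs nothing if the clean loss is at most $1-\rho$. ∎

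### A.3 Proof of Lemma 5.1

Let $P$ be the number of pauses. Fact 2.2, applied to the rounds in which the base is called, gives
$$\mathbf E\sum_{t\text{ not paused}}\big(\tilde{\mathcal L}_t(a_t)-\tilde{\mathcal L}_t(a)\big)+\mathbf E\sum_{t\text{ not paused}}\big(\langle p_t,\theta_t\rangle-\theta_t(a)\big)\le(1+\theta_{\max})R_0 .$$
The second sum equals $s_{\rm final}(a)-s_{\rm init}+P$, which is at least $P-s_{\rm init}$. The pauses contribute at most $P$ to the regret. ∎

### A.4 Proof of Theorem 5.2

We first relate the growth of one account to a partition into blocks.

Fix a finite word $\beta$, an arm $a^*$ and an integer $G\ge1$, and put $H=2000G$. Start with $S(a)=1$ for all $a$, and read the infinite word $\beta a^*a^*\cdots$. On reading a letter $b$, add $S(b)/(2G)$ to every $S(a)$ with $a\ne b$. The value $S(a^*)$ does not change after $\beta$ ends. Call its final value $S_G^*$.

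Cut the infinite word greedily into *cells*, each the shortest remaining prefix with $D=H$. Every cell contains at least $H$ letters other than $a^*$, so the number $L(G)$ of cells is finite. The remaining infinite tail has fewer than $H$ letters other than $a^*$. Greedy cutting maximizes the number of disjoint intervals with $D\ge H$, so $L(2G)\le L(G)$.

**Lemma A.1.** Write $L=L(G)$. The infinite word has a partition into $k\le L+1$ blocks, each labelled by an arm, such that at most $(L+1)H$ letters differ from their block's label. The last block is infinite, and the lengths of the others satisfy
$$S_G^*\ge e^{L-1}\prod_{j<k}(1+n_j/H).$$

*Proof.* Put $\kappa=H/(2G)=1000$. Let cell $i$ have length $h_i$ and a most frequent letter $f_i$. After reading it, put
$$u_i=\min_aS(a),\qquad v_i=\min_{a\ne f_i}S(a),$$
with $u_0=v_0=1$. All $S(a)$ are nondecreasing. We have four inequalities.

- (i) $u_i\ge\kappa u_{i-1}$. For each arm, the cell contains at least $H$ other letters.
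- (ii) $u_i\ge v_{i-1}$. For $i>1$, only $f_{i-1}$ needs checking. It receives at least $H$ increments, each at least $v_{i-1}/(2G)$.
- (iii) $v_i\ge\kappa u_{i-1}h_i/(2H)$. An arm other than $f_i$ occupies at most half of the cell.
- (iv) If $i=1$ or $f_i\ne f_{i-1}$, then $v_i\ge\kappa v_{i-1}h_i/(3H)$. For $i=1$ use (iii). Otherwise, for $a\ne f_i$, the letters $a$ and $f_{i-1}$ together occupy at most two thirds of the cell. Every other letter adds at least $v_{i-1}/(2G)$ to $S(a)$.

Consider a maximal run of $m$ cells with the same $f_i$, of total length $n\ge H$. Suppose its longest cell is the $l$-th. That cell has length at least $n/m$.

If $l=1$, apply (iv). If $l\ge2$, apply (ii) once, (i) $l-2$ times, and then (iii). In both cases, from the start of the run to the end of that cell, $v$ grows by a factor of at least $\kappa^{\max\{1,l-1\}}n/(3mH)$. If $l<m$, then (ii), (i) and $v_i\ge u_i$ give a further factor $\kappa^{m-l-1}$. Over the whole run, $v$ therefore grows by a factor of at least
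$$\kappa^{\max\{1,m-2\}}\frac n{3mH}\ \ge\ \frac{\kappa^{\max\{1,m-2\}}}{6m}\Big(1+\frac nH\Big)\ \ge\ e^m\Big(1+\frac nH\Big).$$

As the first $k-1$ blocks, take the runs up to and including the last run whose letter is not $a^*$. If there is no such run, take $k=1$. The last block, labelled $a^*$, consists of the remaining $m'\ge0$ cells and the tail. Each cell and the tail contribute at most $H$ mismatches.

Let $v$ be the value of $v_i$ just before the last block. Multiplying the bounds for the runs gives $v\ge e^{L-m'}\prod_{j<k}(1+n_j/H)$. If $m'=0$, then $S_G^*\ge v$. Otherwise (ii) and (i) give $S_G^*\ge u_L\ge\kappa^{m'-1}v$. Both cases prove the claim. ∎

**Lemma A.2.** Let $2\le W\le T$ and $B\in\mathcal G\setminus\{1\}$. Suppose $W_G\ge WG/B$ for all $G\in\mathcal G$ with $2\le G\le B$. If a run of Algorithm 1 and a schedule $\sigma$ satisfy $\sum_t(1-p_t(\sigma_t))\le B$, then
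$$V_W(\sigma)\le C_1B,\qquad C_1=52013 .$$

*Proof.* If every round is a pause, then $T\le2B$, and (2) gives $V_W\le2T\le4B$. Otherwise let $t^*$ be the last round that is not a pause. Choose an arm $a^*$ with $\nu(a^*)<1$ at the start of that round. At that moment,
$$s_G(a^*)<G\quad\text{for all }G. \tag{5}$$

*Step 1: withdrawals are small.* Put $\gamma_t=1$ in a pause and $\gamma_t=1-\max_ap_t(a)$ otherwise. Then $\gamma_t\le2(1-p_t(\sigma_t))$, so $\sum_t\gamma_t\le2B$. In round $t$, each account $s_G(a)$ loses at most
$$\gamma_t\min\{1,s_G(a)/G\}. \tag{6}$$
In particular, at most $2B$ is ever withdrawn from any one account.

*Step 2: discard at most $13B$ rounds.* Call round $t$ *good* if $t<t^*$ and $p_t(\sigma_t)>1/2$. A good round is not a pause, and its taxed arm is $\sigma_t$. At most $2B$ rounds have $p_t(\sigma_t)\le1/2$, and these include all rounds after $t^*$. So at most $2B+1\le3B$ rounds are not good. Discard them.

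Every saturated good round with $\sigma_t\ne a^*$ adds more than $1/2$ to $s_1(a^*)$. By (5) and Step 1, there are at most $2(2B+1)\le5B$ such rounds. Discard them too.

Let $\tau$ be the $5B$-th saturated good round with $\sigma_t=a^*$, or $\tau=T$ if there are fewer. Discard the at most $5B$ rounds of this kind up to $\tau$. At all times after $\tau$, every $a\ne a^*$ has
$$s_1(a)\ge5B/2-2B\ge1 .$$
Hence every later good round with $\sigma_t\ne a^*$ is saturated, and has already been discarded.

Let $\beta$ list the targets of the regular good rounds up to $\tau$. The retained part of $\sigma$ is $\beta$ followed by copies of $a^*$.

*Step 3: bound the growth at each scale.* Fix $G\in\mathcal G$ with $2\le G\le B$. A round of $\beta$ with target $b$ adds at least $s_G(b)/(2G)$ to each other $s_G(a)$. By (6) and induction on the rounds,
$$s_G(a)\ge W_G\,S(a)\prod_{t\text{ so far}}(1-\gamma_t/G),$$
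where $S$ is evaluated on the part of $\beta$ read so far. Since $\gamma_t/G\le1/2$, the product is at least $e^{-4B/G}$. All of $\beta$ precedes $t^*$, so (5) yields
$$WS_G^*\le Be^{4B/G}\le Ge^{5B/G}. \tag{7}$$

Restrict the partition of Lemma A.1 to the retained rounds. Put each discarded round in the block of the preceding retained round, or in the first block if there is none. The resulting lengths $n_j'$ satisfy $n'_j\le n_j+d_j$, where $d_j\ge0$ and $\sum_jd_j\le13B$. This increases the product in Lemma A.1 by a factor of at most $e^{13B/H}\le e^{B/G}$. With (7), we obtain
$$W\prod_{j<k}(1+n_j'/H)\le G\exp\big(6B/G+1-L(G)\big). \tag{8}$$

*Step 4: choose the scale.* The left side of (8) is at least 2. At $G=2$ it follows that $L(G)\le6B/G+1\le12B/G$. We can therefore choose the largest $G\in\{2,4,\dots,B\}$ with $L(G)\le12B/G$.

If $G<B$, then $L(G)\ge L(2G)>6B/G$, and the right side of (8) is at most $eG$. If $G=B$, it is at most $e^7G$. In both cases it is below $H=2000G$, so the partition is a staircase for $W$. Its value is at most
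$$13B+2(L(G)+1)H\le13B+2\cdot\frac{13B}G\cdot2000G=C_1B .\qquad∎$$

*Proof of Theorem 5.2(a).* Put $W=R/4$. Let $B$ be the largest element of $\mathcal G\setminus\{1\}$ with $C_1B<V_W(\sigma)$, or $B=2$ if there is none. Set $W_G=WG/B$ for $2\le G\le B$, and $W_G=0$ otherwise. These parameters sum to at most $2W=R/2$.

Write $X=\sum_t(1-p_t(\sigma_t))$. In the first case, Lemma A.2 gives $X>B$. Since $V_W\le2T$, we have $2B\in\mathcal G$, so maximality gives $B\ge V_W/(2C_1)$. In the second case, $V_W\le2C_1$ and the first round is a pause, so $X\ge1/2$. In both cases, by (2),
$$X\ge V_W/(4C_1)\ge V_R/(16C_1)\ge10^{-6}V_R .$$

*Proof of Theorem 5.2(b).* Put $W=R/(2J)$, which is at least 2 because $R\ge20\sqrt{KT}$. The parameters sum to $R/2$. Fix a run and any schedule. The first round is a pause, so $1/2\le X\le T$. Choose $B\in\mathcal G\setminus\{1\}$ with $X\le B\le4X$. Lemma A.2 and (2) give
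$$V_{R/\log_2T}(\sigma)\le4V_W(\sigma)\le16C_1X .\qquad∎$$

### A.5 Proof of Theorem 5.3

Put $r=R/m$ and $\delta_t=\min\{1,\sqrt{r/t}\}$. Run the player on the template $\delta_t\mathbf 1[a\ne1]$, and let $e_t=\Pr(a_t\ne1)$. The regret bound gives $\sum_t\delta_te_t\le R$.

Put $F(n)=\sum_{r<t\le n}e_t$. Summing over the $m$ given powers of four,
$$\sum_n\frac{F(n)}{\sqrt n}\le\sum_{t>r}\frac{2e_t}{\sqrt t}\le\frac{2R}{\sqrt r}.$$
So one of these $n$ satisfies $F(n)\le2\sqrt{rn}$.

Let $\sigma$ be arm 1 for $n$ rounds and arm 2 afterwards. Use the above template for $n$ rounds, and then $\mathbf 1[a\ne2]$. The first phase has at most $r+2\sqrt{rn}$ expected misses. By the regret bound against arm 2, the second has at most $R+\sum_{t\le n}\delta_t\le R+2\sqrt{rn}$. Since $n\ge Rm$, the total is at most $6\sqrt{rn}$.

It remains to show $V_{R'}(\sigma)\ge\sqrt{R'n}/2$. If the first $k-1$ blocks of a staircase have total length at least $n/2$, then (1) gives $H^2\ge R'n/2$. Otherwise the last block contains at least $n/2$ rounds of each target, so $d\ge n/2\ge\sqrt{R'n}/2$. ∎

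### A.6 Proof of Theorem 6.1

For the upper bound, leave the most frequent arm of $\sigma$ untouched and report loss 1 for the others. The margin is at least $1/2$, so other arms are drawn at most $2R$ times in expectation. Hence $\mathbf EM_T\le D(\sigma)+2R$ and $\mathbf EC_T\le2R$.

For the lower bound, constants may depend on $K$. Theorem 5.2(a) and (2) give $\Omega(R)$ misses. It therefore suffices to prove an $\Omega(d)$ bound when $d=D(\sigma)$ exceeds a large constant times $\sqrt T$. Let $\tau$ be the first round with $D(\sigma_{1:\tau})\ge d/2$. Then $T-\tau\ge d/2-1$.

*The task and the player.* For a bit sequence $\xi$, let $\mathcal L_t(a)=\frac12\xi_t\mathbf 1[a=\sigma_t]$. The player has $\xi$ built in, and keeps copies 0 and 1 of Exp3.P. In each round $t\le\tau$, it probes a uniform arm with probability $T^{-1/2}$, and otherwise calls copy $\xi_t$.

Let $I=\{t\le\tau:\xi_t=0\}$ and $Y(a)=\sum_{t\in I}\tilde{\mathcal L}_t(a)$. Let $\hat Y(a)$ be $K\sqrt T$ times the total loss observed on probes of $a$ in $I$. If
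$$\sum_{t\in I}\tilde\ell_t\le d/100\quad\text{and}\quad\min_a\hat Y(a)\ge d/20, \tag{9}$$
the player avoids $\sigma_t$ in the next $\lfloor d/100\rfloor$ rounds. It uses a fresh copy of Exp3.P in all remaining rounds.

Stop the sums defining $Y(a)$ and $\hat Y(a)$ once the former reaches $d/10$. Their difference is then a martingale with second moment at most $K\sqrt T(d/10+1)$. By Chebyshev's inequality, the stopped sums differ by less than $d/40$, except with probability $O(\sqrt T/d)$. Outside that event,
$$Y(a)\ge d/10\ \Longrightarrow\ \hat Y(a)\ge d/20\ \Longrightarrow\ Y(a)\ge d/50. \tag{10}$$

*The player has low regret on every sequence.* Fix $a$. Let $Z_0$ and $Z_1$ be the realized regrets against $a$ on the rounds $t\le\tau$ with $\xi_t=0$ and $\xi_t=1$. The expected number of probes is at most $\sqrt T$. Integrating Fact 2.3 therefore gives $\mathbf E(Z_i)_+=O(\sqrt T)$.

If (9) and (10) both hold, then $Z_0\le-d/100$, which pays for the disobedient rounds. So whenever (10) holds, $Z_0$ plus the regret of those rounds is at most $(Z_0)_+$. Failure of (10) adds $O(\sqrt T)$ in expectation. The total regret is thus $O(\sqrt T)$, uniformly in $\xi$. The player belongs to $\mathcal P_R$ once $A_K$ is large enough.

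*No blind attack succeeds.* Draw the bits $\xi_t$ independently and uniformly. Put $Q=\mathbf E[M_T+C_T]+\sqrt T$, with the expectation taken also over $\xi$. Write $X\approx X'$ if $\mathbf E|X-X'|=O(Q)$. Considering rounds with $a_t=\sigma_t$ and $a_t\ne\sigma_t$ separately gives
$$\sum_t|\tilde\ell_t-\xi_t/2|\le M_T+C_T,\qquad\sum_t|\tilde{\mathcal L}_t(\sigma_t)-\xi_t/2|\le M_T+C_T. \tag{11}$$

Fix $a$ and let $U=\{t\le\tau:\sigma_t\ne a\}$, so that $|U|\ge d/2$. For $t\in U$, the value $\tilde{\mathcal L}_t(a)$ is the blind attacker's reply to the observation $(a,0)$. It is determined by the past and the attacker's coins, which are independent of $\xi_t$. Hence
$$Z_1\approx\sum_{t\in U}\xi_t\big(\tfrac12-\tilde{\mathcal L}_t(a)\big)\approx\sum_{t\in U}(1-\xi_t)\big(\tfrac12-\tilde{\mathcal L}_t(a)\big)\approx\frac{|U|}4-\sum_{t\in U}(1-\xi_t)\tilde{\mathcal L}_t(a).$$
The first step uses (11). In each of the other two, the difference is a martingale with second moment at most $T$.

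The last expression is at least $d/8-Y(a)$. Thus $\mathbf E(d/8-Y(a))_+=O(Q)$, and $\Pr(Y(a)<d/10)=O(Q/d)$. By (11), the first condition of (9) also fails with probability $O(Q/d)$. Using (10) and a union bound, (9) holds with probability $1-O(Q/d)$.

If this probability is below $1/2$, then $Q=\Omega(d)$. Otherwise $\mathbf EM_T\ge\lfloor d/100\rfloor/2$, and again $Q=\Omega(d)$. Since $d/\sqrt T$ is large, $\mathbf E[M_T+C_T]=\Omega(d)$. Some fixed $\xi$ attains at least this average. ∎

### A.7 Proof of Theorem 7.1

Put $n=T/N$.

**(a)** Let $r=\ln(eK)$, and use a taxing player with $s_{\rm init}=\theta_{\max}=1/\epsilon$. At the start of window $j$, put $u=\min_as(a)$ and $w=\epsilon u/r$, and announce $q_j(a)\propto s(a)^{-r-1}$. If $w\le n/\epsilon$, use the taxes
$$\theta_t(a)=\frac wn\,\mathbf 1[p_t(a)>q_j(a)]$$
throughout the window. Otherwise pause throughout the window and play $q_j$.

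Within the window each balance changes by at most $w\le u/4$, so the balances stay positive. Lemma 5.1 bounds the regret by $1/\epsilon+(1+1/\epsilon)R_0\le2R_0/\epsilon$.

Let $n\tau_j$ be the drift in window $j$, and let $\Psi=\sum_as(a)^{-r}$ at its start. In a taxed window, the vector $\Delta$ of balance changes satisfies
$$\langle q_j,\Delta\rangle=\sum_t\langle p_t-q_j,\theta_t\rangle=w\tau_j .$$
For $|x|\le\epsilon/r$, Taylor's theorem and $(1-|x|)^{-r-2}\le(4/3)^3$ give $(1+x)^{-r}\le1-rx+3\epsilon^2$. Taking $x=\Delta(a)/s(a)$, the new potential satisfies
$$\Psi'\le(1+3\epsilon^2)\Psi-\epsilon\tau_j\,u\sum_as(a)^{-r-1}.$$

Put $z_a=u/s(a)$. Since $\sum_az_a^{r+1}\ge1$, Hölder's inequality gives
$$\sum_az_a^r\le K^{1/(r+1)}\Big(\sum_az_a^{r+1}\Big)^{r/(r+1)}\le e\sum_az_a^{r+1}.$$
Thus $u\sum_as(a)^{-r-1}\ge\Psi/e$, and
$$\ln\Psi'-\ln\Psi\le3\epsilon^2-\epsilon\tau_j/e .$$
This also holds in a paused window, where $\tau_j=0$ and each balance falls by $n<\epsilon^2u/r$.

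No balance exceeds $(1+T)/\epsilon$, so the total change of $\ln\Psi$ is at least $-r\ln(1+T)\ge-\epsilon^2N$. Summing over the windows gives $\sum_j\tau_j\le4e\epsilon N\le11\epsilon N$.

**(b)** Put
$$m=\min\{N,\lfloor\log_4(T/R)\rfloor\},\qquad l=\lfloor N/m\rfloor,\qquad g=\min\{l,\lfloor\log_2K\rfloor\}.$$
Assign each arm a vector $\chi(a)\in\{\pm1\}^g$ so that every vector occurs. Form $m$ consecutive stages of $l$ windows. In each stage form $g$ disjoint groups of $\lfloor l/g\rfloor$ windows. Give each window $j$ an independent uniform sign $\zeta_j$. If window $j$ lies in group $f$ of stage $i$, use
$$\tilde{\mathcal L}_t(a)=\tfrac12-2^{i-m-1}\zeta_j\chi_f(a).$$
In all other windows use loss $1/2$. Define gain as $1/2$ minus loss.

The announcement $q_j$ is independent of $\zeta_j$, so playing $q_j$ would have expected gain zero. The player's expected gain in stage $i$ is therefore at most $2^{i-m}X_i$, where $X_i$ is its expected drift in that stage.

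Choose an arm whose vector matches the signs of the group sums of stage $i$. Its expected gain in earlier stages is zero. By Khintchine's inequality, a sum of $h$ uniform signs has expected absolute value at least $\sqrt{h/2}$. So its expected gain in stage $i$ is at least $2^{i-m}n\sqrt{gl}/4$. Apply the prefix regret bound for each realization of the signs, and average:
$$\sum_{i'\le i}2^{i'-i}X_{i'}\ge n\sqrt{gl}/4-2^{m-i}R .$$
Summing over $i$ and using $2^m\le\sqrt{T/R}$ gives
$$\sum_iX_i\ge mn\sqrt{gl}/8-\sqrt{RT}/2 .$$

We have $l\ge N/(2m)$. If $g=l$, the first term is at least $T/16$. Otherwise $g=\lfloor\log_2K\rfloor$ and $m=\lfloor\log_4(T/R)\rfloor$, and the first term is at least $(T/16)\sqrt{gm/N}$. Some fixed choice of signs attains at least this expected drift. ∎
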